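# FINDING LEAST-DISTANCES FLATS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-flat median of $n$ positively weighted points in $R^d$ is a $k$-dimensional affine subspace that minimizes the weighted sum of Euclidean distances to the points. For every fixed $d$ we give a deterministic algorithm that finds a $k$-flat whose cost is within a factor $1+\varepsilon$ of the minimum, using $n^{k+1}\log^{O(1)}(n/\varepsilon)$ arithmetic operations on arbitrary real data. For a line in three-space, or in any fixed dimension, the time is therefore nearly quadratic in $n$, as in the plane, and polynomial in $\log(1/\varepsilon)$. When $d$ is part of the input, we show that the problem is NP-hard already for lines, with equal weights and inverse-polynomial $\varepsilon$.

**1. Introduction.** Let $p_1,\dots,p_n$ be points of $R^d$ with positive weights $w_1,\dots,w_n$, and let $0\le k<d$. We look for a $k$-dimensional affine subspace $F$ that minimizes
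$$f(F)=\sum_{i=1}^n w_i\operatorname{dist}(p_i,F),$$
where distance is Euclidean. Such an $F$ will be called a *$k$-flat median*. In location theory the case $k=1$, $d=3$ models a straight shaft that has to serve given underground deposits. In statistics the problem is a robust form of principal component analysis.

The two extreme values of $k$ each have a property that makes them tractable. For $k=0$ we have the Weber problem, which is convex. It can be solved to relative accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and nearly linear in the size of the data [6]. For $k=d-1$ the problem is combinatorial. Megiddo and Tamir [13] showed that in the plane some optimal line passes through two of the points, and obtained an $O(n^2\log n)$ algorithm. The corresponding fact for hyperplanes gives an $O(n^d)$ algorithm [11].

Between the extremes both properties are lost. The cost of a line in $R^3$ is not convex, and the best line need not contain any of the points. In general it cannot even be expressed by radicals (§ 4). The natural aim is thus the one attained for the Weber problem, namely time polynomial in $n$ and $\log(1/\varepsilon)$. The approximation schemes known to us, which are reviewed in § 4, need at least a power of $1/\varepsilon$.

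We present, for fixed $d$, an algorithm that comes within a factor $1+\varepsilon$ of the least cost in $n^{k+1}\log^{O(1)}(n/\varepsilon)$ operations. A $k$-flat has $(k+1)(d-k)$ parameters, yet the exponent of $n$ is only $k+1$, the number of points that span it. The reason is that the two-point property of [13] survives in an approximate form: rough knowledge of where a flat lies relative to a few well-chosen points determines all $n$ distances up to constant factors, and that is enough to replace $f$ by a polynomial of low degree. In § 3 we show that the restriction to fixed $d$ cannot be dropped, even for lines, unless P = NP.

**2. The fixed-dimensional problem.** In this section $d$ is fixed, and constants may depend on it. We assume $0<\varepsilon\le\frac12$ and put
$$m=d-k,\qquad s=k+1,\qquad L=\log_2(n/\varepsilon).$$
For a vector or a matrix, $\|\cdot\|$ denotes the largest absolute value of an entry. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. Two known results will be used.

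(A) A linear program with $O(1)$ variables and $O(n)$ constraints can be solved in $O(n)$ operations [12].

(B) Whether $O(1)$ polynomial inequalities of degree at most $\Delta\ge2$ in $N=O(1)$ variables have a common real solution can be decided in $O(\Delta^{O(N)})$ operations. For integer coefficients, the bit complexity is larger by a factor polynomial in their length [17].

We first choose coordinates. Take a $d\times k$ matrix whose columns span the directions of a flat $F$, and select the $k$ rows whose determinant is largest in absolute value. Call the corresponding coordinates $x$ and the remaining ones $y$. By Cramer's rule,
$$F=\{(x,y): y=Ax+b\},\qquad \|A\|\le1 .$$
Thus all flats are covered by $\binom dk$ *charts*, which we treat separately. Fix a chart and write $p_i=(x_i,y_i)$. Let $Z=(A\ \ b)$, an $m\times s$ matrix, and define
$$u_i=w_i\binom{x_i}{1},\qquad v_i=w_iy_i,\qquad r_i(Z)=Zu_i-v_i .$$
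The weighted distance from $p_i$ to $F$ is
$$f_i(Z)=\big(r_i^T(I+AA^T)^{-1}r_i\big)^{1/2}.$$
The eigenvalues of $I+AA^T$ lie between $1$ and $1+mk\le d^2$, so
$$\|r_i\|/d\le f_i\le d\,\|r_i\|. \tag{1}$$

Next we fix the scale. By (A) we can compute the minimum $\tau$ of $\max_i\|r_i(Z)\|$ subject to $\|A\|\le1$. If $\tau=0$, we have found a flat of cost zero. Otherwise we divide all weights by $\tau$. It then follows from (1) that
$$f\ge 1/d\quad\text{throughout the chart}, \tag{2}$$
and that the minimum of $f$ on the chart is at most $dn$. Let $Z^*$ attain this minimum. Then $\|r_i(Z^*)\|\le R$ for all $i$, where $R=d^2n$.

Let $\eta$ be the largest power of 2 not exceeding $\varepsilon/(c_0n)$, where $c_0$ is a sufficiently large constant. Residuals below $\eta$ will be negligible, and we put
$$\rho_i(Z)=\max(\|r_i(Z)\|,\eta).$$
The numbers $\rho_i(Z^*)$ lie in $[\eta,R]$, and $\log(R/\eta)=O(L)$.

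Let $u_i'$ be $u_i$ without its last coordinate. Call $J\subseteq\{1,\dots,n\}$ a *base* if the vectors $u_j'$, $j\in J$, form a basis of the span of all the $u'_i$. A base has at most $s-1$ elements. It determines unique numbers $\alpha_{ij}$, $\beta_i$, computable in $O(n)$ operations, such that
$$u_i=\sum_{j\in J}\alpha_{ij}u_j+\beta_ie_s ,$$
where $e_s$ is the last unit vector. Writing $\xi=Ze_s$ for the last column of $Z$, we get
$$r_i(Z)=\sum_{j\in J}\alpha_{ij}\big(r_j(Z)+v_j\big)+\beta_i\xi-v_i. \tag{3}$$
The following lemma takes the place of the two-point property. Its proof is the classical maximum-determinant argument of Auerbach, applied after each point has been divided by its residual.

LEMMA 1. *There is a base $J$ such that $|\alpha_{ij}|\,\rho_j(Z^*)\le\rho_i(Z^*)$ for all $i$ and all $j\in J$.*

*Proof.* Write $\rho_i=\rho_i(Z^*)$. If all $u_i'$ vanish, take $J=\emptyset$. Otherwise fix coordinates in their span, and choose the base for which the determinant of the vectors $u'_j/\rho_j$, $j\in J$, is largest in absolute value. We have
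$$\frac{u_i'}{\rho_i}=\sum_{j\in J}\frac{\alpha_{ij}\rho_j}{\rho_i}\cdot\frac{u_j'}{\rho_j}.$$
Exchanging $j$ for $i$ therefore multiplies the determinant by $\alpha_{ij}\rho_j/\rho_i$. By maximality this factor is at most 1 in absolute value. ∎

Since $Z^*$ is unknown, we try all bases and guess their residuals to a constant number of significant bits. Let $\gamma=1/(8s)$. A *frame* consists of a base $J$ and, for each $j\in J$, a power of two $\sigma_j\in[\eta,R]$ and a vector $g_j\in\gamma\sigma_j\mathbb Z^m$ with $\|g_j\|\le3\sigma_j$. There are $O((nL)^{s-1})$ frames. With a frame we associate
$$\Omega=\{Z:\ \|A\|\le1,\ \ \|r_j(Z)-g_j\|\le\gamma\sigma_j\ \ (j\in J)\},$$
$$c_i=\sum_{j\in J}\alpha_{ij}(g_j+v_j)-v_i,\qquad \delta_i=\gamma\sum_{j\in J}|\alpha_{ij}|\,\sigma_j .$$
By (3),
$$\|r_i(Z)-(\beta_i\xi+c_i)\|\le\delta_i\qquad(Z\in\Omega). \tag{4}$$

Take $J$ from Lemma 1, choose $\sigma_j$ with $\sigma_j\le\rho_j(Z^*)<2\sigma_j$, and let $g_j$ be a grid point nearest to $r_j(Z^*)$. The resulting frame, which we call *correct*, satisfies
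$$Z^*\in\Omega,\qquad \delta_i\le\rho_i(Z^*)/8\quad(i=1,\dots,n). \tag{5}$$

Relation (4) says that within a frame, up to the error $\delta_i$, the size of $r_i$ is either constant or proportional to the distance from $\xi$ to the fixed point $-c_i/\beta_i$. We are left with at most $n$ points in $R^m$, and these can be separated by a tree of cubes.

Fix a frame, and let $i_0$ maximize $|\beta_i|$. The root of its tree is the cube
$$\{\xi:\ \|\beta_{i_0}\xi+c_{i_0}\|\le2R\}.$$
If all $\beta_i$ vanish, the root is instead the whole of $R^m$ with center $0$, and every product $|\beta_i|h$ below is read as $0$. For a cube $C$ with center $\xi_C$ and side $2h$, define
$$\Omega_C=\{Z\in\Omega:\xi\in C\},\qquad t_i(C)=\max(\|\beta_i\xi_C+c_i\|,\eta).$$
From (4) we obtain
$$|\rho_i(Z)-t_i(C)|\le\delta_i+|\beta_i|h\qquad(Z\in\Omega_C). \tag{6}$$

Each cube receives a list of indices, and the root receives all of them. An index $i$ on the list of $C$ is *settled at* $C$ if $|\beta_i|h\le t_i(C)/4$. The first applicable rule below is then carried out.

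1. If some index settled at $C$ has $\delta_i>t_i(C)/4$ or $t_i(C)>2R$, discard $C$.
2. If all indices on the list are settled, declare $C$ *terminal*.
3. Otherwise split $C$ into $2^m$ equal cubes, and give each of them the unsettled indices.

If $C$ is terminal, then every index $i$ is settled at exactly one cube $C_i$ on the path from the root to $C$. We then write $t_i=t_i(C_i)$.

LEMMA 2. (a) *The number of cubes in the tree and the total length of their lists are $O(nL)$.*

(b) *If $C$ is terminal with side $2h$, then for every $i$,*
$$\delta_i+|\beta_i|h\le t_i/2\qquad\text{and}\qquad t_i/2\le\rho_i(Z)\le3t_i/2\quad(Z\in\Omega_C).$$

(c) *If the frame is correct, then $Z^*\in\Omega_C$ for some terminal cube $C$.*

*Proof.* (a) Suppose that $i$ remains unsettled at a cube $C$ of depth $l$ and side $2h$. Then $\beta_i\ne0$, and
$$\eta<4|\beta_i|h\le 8R\,2^{-l},\qquad \|\xi_C+c_i/\beta_i\|<4h .$$
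The first relation gives $l=O(L)$. The centers at depth $l$ lie on a grid of spacing $2h$, so the second holds for at most $4^m$ cubes of that depth. Each index thus remains unsettled at $O(L)$ cubes, and appears on $O(L)$ lists. No list is empty, so the number of cubes is $O(nL)$ as well.

(b) The cube $C_i$ was not discarded, so $\delta_i\le t_i/4$. Since $i$ is settled there, the right side of (6) for $C_i$ is at most $t_i/2$. Both claims follow because $C\subseteq C_i$.

(c) Let $\xi^*=Z^*e_s$. By (4) and (5), $\|\beta_{i_0}\xi^*+c_{i_0}\|\le 9R/8$, so the root contains $\xi^*$. It suffices to show that no cube $C$ containing $\xi^*$ is discarded. Let $i$ be settled at $C$, and put $t=t_i(C)$ and $\rho=\rho_i(Z^*)$. By (5) and (6),
$$|\rho-t|\le\rho/8+t/4 .$$
Hence $\rho\le 10t/7$ and $t\le3\rho/2$. It follows that $\delta_i\le\rho/8<t/4$ and $t<2R$. ∎

We call the polyhedra $\Omega_C$, for the terminal cubes of all frames, *cells*. There are $O((nL)^s)$ cells, each defined by $O(1)$ linear inequalities, and one of them contains $Z^*$. On a cell, every distance is either negligible or known up to a constant factor. This allows us to remove the square roots.

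Define the polynomials of bounded degree
$$D=\det(I+AA^T),\qquad \varphi_i=r_i^T\operatorname{adj}(I+AA^T)\,r_i ,$$
so that $f_i=(\varphi_i/D)^{1/2}$. Let $K=2d^{m+1}$ and $\mu=1/(16K^2)$.

The coefficients of the binomial series of $z^{1/2}$ and $z^{-1/2}$ about $z=1$ are at most 1 in absolute value. Truncation at degree $N$ therefore causes an error of at most $(1-\mu)^{N+1}/\mu$ on $[\mu,1]$. Both functions are at least $\mu$ there. With $N=O(L)$ we obtain polynomials $P_+$ and $P_-$ that approximate $z^{1/2}$ and $z^{-1/2}$ on $[\mu,1]$ with relative error at most $\eta$.

For a terminal cube $C$, let $T_i$ be the least power of 2 that is at least $t_i$. Since $\eta\le t_i\le2R$, it can be found in $O(L)$ operations. Put
$$f_C=P_-\!\Big(\frac{D}{K^2}\Big)\sum_{i:\ t_i>2\eta}T_i\,P_+\!\Big(\frac{\varphi_i}{K^2T_i^2}\Big). \tag{7}$$

LEMMA 3. *The function $f_C$ is a polynomial of degree $O(L)$ in the $ms$ entries of $Z$, and $|f_C-f|\le(\varepsilon/10)f$ on $\Omega_C$.*

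*Proof.* The bound on the degree is clear. Let $Z\in\Omega_C$. If $t_i\le2\eta$, then Lemma 2(b) and (1) give $f_i\le3d\eta$.

If $t_i>2\eta$, then $\rho_i>\eta$, and so $\|r_i\|=\rho_i\in[T_i/4,\,3T_i/2]$. Both $D$ and the eigenvalues of the adjugate lie in $[1,d^{2m}]$. Consequently
$$T_i^2/16\le\varphi_i\le\tfrac94\,m\,d^{2m}T_i^2\le K^2T_i^2 ,$$
and the arguments of $P_+$ and $P_-$ in (7) lie in $[\mu,1]$. Since
$$f_i=T_i\Big(\frac{\varphi_i}{K^2T_i^2}\Big)^{1/2}\Big(\frac D{K^2}\Big)^{-1/2},$$
the contribution of $i$ to (7) differs from $f_i$ by at most $3\eta f_i$.

Adding up and using (2), we get
$$|f_C-f|\le3\eta f+3dn\eta\le(3+3d^2n)\eta f.$$
This is at most $(\varepsilon/10)f$ when $c_0$ is large. ∎

Forming each $f_C$ separately would lead to a bound of about $n^{k+2}$. We save a factor of $n$ by passing partial sums down the tree, as is done with local expansions in the fast multipole method of Greengard and Rokhlin [9].

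THEOREM 1. *Let $d$ be fixed and $0\le k<d$. Given $n$ positively weighted points in $R^d$ and $0<\varepsilon\le\frac12$, a $k$-flat of cost at most $1+\varepsilon$ times the minimum can be found deterministically in*
$$O\big(n^{k+1}\log^{c}(n/\varepsilon)\big)$$
*operations, where $c=O((k+1)(d-k))$. If the coordinates and weights are $B$-bit integers, then $n^{k+1}(B+\log(n/\varepsilon))^{O(1)}$ bit operations suffice.*

*Proof.* For every chart and every frame we build the tree. The summand of index $i$ in (7) depends only on the cube at which $i$ is settled. At each cube that is not discarded we store, in expanded form, the sum of the summands of all indices settled there or above. It is obtained from the parent's polynomial by adding the new summands. Each polynomial has $O(L^{ms})$ coefficients. By Lemma 2(a), all the $f_C$ of one frame are thus computed in $O(nL^{O(ms)})$ operations.

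For each cell we use (B) and binary search to find the least multiple $\theta$ of $\eta$ in $[0,2R]$ for which
$$X=\{Z\in\Omega_C: f_C(Z)\le\theta\}$$
is nonempty. Cells with no such $\theta$ are ignored. By Lemma 3 and (2), a cell containing $Z^*$ has
$$\theta\le(1+\varepsilon/10)f(Z^*)+\eta\le(1+\varepsilon/5)f(Z^*).$$
Among all cells of all charts, select one that minimizes $\tau\theta$, where $\tau$ is the scale factor of its chart. Let $f^*$ be the global minimum for the original weights. Then $\tau\theta\le(1+\varepsilon/5)f^*$. By Lemma 3, every $Z$ in the selected set $X$ has original cost
$$\tau f(Z)\le\frac{1+\varepsilon/5}{1-\varepsilon/10}\,f^*\le(1+\varepsilon/2)f^*. \tag{8}$$

It remains to produce a flat. The cell is defined by confining the entries of $A$, of $r_j(Z)$ for $j\in J$, and of $\xi$ to intervals of lengths $2$, $2\gamma\sigma_j$ and $2h$, respectively. (The entries of $\xi$ are omitted if all $\beta_i$ vanish.) Halve each of these intervals $\log_2(1/\eta)$ times, always using (B) to keep a half for which the shrinking polyhedron still meets $X$. Output any point $Z'$ of the final polyhedron, found by (A).

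This polyhedron also contains some $Z\in X$. We have $\|A'-A\|\le2\eta$. By (3) and Lemma 2(b),
$$\|r_i(Z')-r_i(Z)\|\le2\eta(\delta_i+|\beta_i|h)\le\eta t_i\le2\eta\rho_i(Z).$$
For fixed $A$, the expression for $f_i$ is a norm of $r_i$ that does not exceed the Euclidean norm. For fixed $r_i$, replacing $A$ by $A'$ changes it by a factor $1+O(\eta)$. Since $\rho_i\le df_i+\eta$, we get
$$f_i(Z')\le(1+O(\eta))f_i(Z)+O(\eta^2).$$
By (2), $f(Z')\le(1+O(n\eta))f(Z)$. For large $c_0$, this and (8) show that $Z'$ has original cost at most $(1+\varepsilon)f^*$.

There are $O((nL)^{s-1})$ frames, each requiring $O(nL^{O(ms)})$ operations, which gives the stated bound.

For integer data, the numbers $\tau,\alpha_{ij},\beta_i,\delta_i$, the vectors $c_i$ and the centers of the cubes are rational with $O(B+L)$ bits. Each $\varphi_i$ is $\tau^{-2}$ times an integer polynomial, and each $T_i$ is a power of 2 with exponent $O(L)$. All summands in (7) therefore have a common denominator, and numerators, of $(B+L)^{O(1)}$ bits. The bound on bit operations now follows from (B). ∎

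**3. The high-dimensional problem.** The Weber problem remains tractable when $d$ grows, and one might hope for the same when $k=1$. Clarkson and Woodruff [5] proved NP-hardness for subspaces whose dimension $k$ is part of the input. The reduction below applies to a single line.

We use the theorem of Motzkin and Straus [14]. If a graph has edge set $E$ and clique number $\omega$, then
$$\max\Big\{\sum_{jl\in E}z_jz_l:\ z\ge0,\ \sum_j z_j=1\Big\}=\frac12\Big(1-\frac1\omega\Big). \tag{9}$$
Nesterov [15] used (9) to show that maximizing a quartic form on the sphere is hard. We arrange for such a form to be the first nonconstant term in the expansion of $f$.

THEOREM 2. *If $d$ is part of the input, it is NP-hard to find a line whose cost is within a factor $1+d^{-3}$ of the minimum. This holds even for a list of points of $\{-1,0,1\}^d$, repetitions allowed, all of weight one.*

*Proof.* Take a graph on the vertices $1,\dots,\nu$ with $E\ne\emptyset$. Let $N=100\nu^4$ and $d=3N$. Index the unit vectors of $R^d$ as $e_{ja}$, with $1\le j\le N$ and $a\in\mathbb Z_3$. We define a random point $p$ by three independent choices:

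1. six-wise independent uniform signs $\chi_1,\dots,\chi_N$;
2. pairwise independent uniform labels $a_1,\dots,a_N\in\mathbb Z_3$;
3. a uniform edge $jl\in E$ with $j<l$, after which $a_l$ is overwritten by $a_j$.

Put $p=\sum_j\chi_je_{ja_j}$. Uniform sample spaces of size $N^{O(1)}$ for the first two choices can be constructed in polynomial time [1]. We close the first under negation, which preserves six-wise independence. The instance lists $p$ once for each of the $n=N^{O(1)}$ outcomes.

The list is symmetric about the origin, and the cost of a line is convex under translation. Hence some optimal line passes through the origin. Consider the line through the origin with unit direction $u=(u_{ja})$, and put
$$Y=p\cdot u,\qquad z_j=\sum_a u_{ja}^2 .$$
Each label is uniform, so $\mathbb EY^2=1/3$. Conditioning on the labels and using six-wise independence, we get $\mathbb EY^6\le15$ and
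$$\mathbb EY^4=\sum_j\mathbb E\,u_{ja_j}^4+6\sum_{j<l}\mathbb E\,u_{ja_j}^2u_{la_l}^2 .$$

The $j$th term of the first sum is at most $z_j^2/3$. Two labels are independent unless their indices form the chosen edge, in which case they are equal. The term of the pair $j,l$ is therefore $z_jz_l/9$ if $jl\notin E$. If $jl\in E$, it equals
$$\Big(1-\frac1{|E|}\Big)\frac{z_jz_l}9+\frac1{3|E|}\sum_a u_{ja}^2u_{la}^2\ \le\ \Big(\frac19+\frac2{9|E|}\Big)z_jz_l .$$
Thus
$$\mathbb EY^4\le\frac13+\frac4{3|E|}\sum_{jl\in E}z_jz_l ,$$
with equality whenever $u_{ja}=0$ for all $a\ne0$. By (9), the maximum of $\mathbb EY^4$ over unit vectors is
$$M(\omega)=\frac13+\frac2{3|E|}\Big(1-\frac1\omega\Big).$$

Every point has length $\sqrt N$, so the cost of the line is $n\sqrt N\;\mathbb E(1-Y^2/N)^{1/2}$. The binomial series shows that
$$0\le1-\frac x2-\frac{x^2}8-\sqrt{1-x}\le\frac38x^3\qquad(0\le x\le1).$$
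The minimum cost divided by $n\sqrt N$ therefore lies in $[V(\omega)-6N^{-3},\,V(\omega)]$, where
$$V(\omega)=1-\frac1{6N}-\frac{M(\omega)}{8N^2}.$$

Given a line within a factor $1+d^{-3}$ of the minimum, compute its cost divided by $n\sqrt N$ with error at most $N^{-3}$. The result lies in $[V(\omega)-7N^{-3},\,V(\omega)+2N^{-3}]$. Distinct clique numbers give values of $M$ at least $\nu^{-4}$ apart, and hence values of $V$ more than $12N^{-3}$ apart. These intervals are thus disjoint, and the result determines $\omega$. ∎

**4. Related problems.** We return to fixed $d$. Three variants of Theorem 1 require little further work.

*Linear subspaces.* Suppose that $k\ge1$ and the flat must contain the origin, as in robust low-rank approximation. Take $Z=A$, $u_i=w_ix_i$ and $s=k$. Nothing else in § 2 changes, and the bound becomes $O(n^k\log^c(n/\varepsilon))$. For a line through the origin it is nearly linear in $n$.

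*Powers of distances.* The same bounds, with constants depending on $q$, hold for $\sum_i(w_i\operatorname{dist}(p_i,F))^q$, where $q>0$ is a fixed rational with denominator $q'$. The changes are as follows.

- The lower bound in (2) becomes $d^{-q}$, and the minimum on a chart is at most $nd^q$. Take $R=n^{O(1)}$ large enough to bound both this value and the residuals of $Z^*$.
- Take $\eta$ to be a sufficiently high constant power of its former value.
- Let $P_\pm$ be truncations of the series of $z^{\pm q/2}$. Their coefficients grow at most polynomially, so degree $O(L)$ still suffices.
- Let $T_i$ be the least power of $2^{q'}$ that is at least $t_i$, and reduce $\mu$ by the factor $4^{q'}$. Replace the leading factor $T_i$ in (7) by the rational number $T_i^q$.
- Compare cells by $\tau^q\theta$, which is done by raising to the power $q'$.

Omitted terms now contribute $O(n\eta^q)$. In the final rounding, each term either changes by a factor $1+O(\eta)$ or remains $O(\eta^q)$.

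*Moderate accuracy.* For a matrix $U$ with $n$ rows and a fixed number of columns, the sampling method of Cohen and Peng [7] selects and rescales $O(\varepsilon^{-2}\log(1/\varepsilon))$ rows in $O(n\log n+\varepsilon^{-2}\log^{O(1)}(1/\varepsilon))$ time. With probability at least $2/3$, the $l_1$-norm of every vector $Ux$ is preserved within a factor $1\pm\varepsilon$. Applied to the rows $w_i(p_i,1)$, this preserves the cost of every hyperplane. The distance to a $k$-flat is a constant times the average distance to the hyperplanes containing it, so the cost of every $k$-flat is preserved too. Theorem 1 then gives a randomized scheme with time
$$O\big(n\log n+\varepsilon^{-2k-2}\log^{O(1)}(1/\varepsilon)\big),$$
in which the exponent of $1/\varepsilon$ does not depend on $d$.

We turn to the limitations of Theorem 1. It approximates the least cost, and makes no claim about the distance from its output to an optimal flat. Some approximation is unavoidable in our model, because the line problem in $R^3$ contains the planar Weber problem.

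To see this, let $W(b)=\sum w_i|b-y_i|$ for noncollinear points $y_i$ of the plane, with minimum $W^*$ at $b^*$. The function $W$ is strongly convex on bounded sets and grows linearly at infinity. Hence
$$W(b)\ge W^*+\kappa\min(|b-b^*|^2,|b-b^*|)$$
for some $\kappa>0$. Place one copy of the points at height $H\ge1$ and another at height $-H$. A line that is at position $ax+b$ at height $x$ costs at least
$$\frac{W(b+Ha)+W(b-Ha)}{(1+|a|^2)^{1/2}}\ \ge\ \frac{2W^*+\kappa H\min(|a|^2,|a|)}{1+\min(|a|^2,|a|)},$$
and a horizontal line costs at least $2H\sum w_i$. For large $H$ the vertical line through $b^*$, which costs $2W^*$, is thus the only optimal line. Bajaj [2] showed that for integer data $b^*$ need not be expressible by radicals.

We do not prove that the exponent $k+1$ is optimal. For $k\ge1$, however, lowering it in the bit bound for any $d>k$ would also lower it for computing the exact cost of a weighted median hyperplane in $R^{k+1}$ with integer data. Indeed, embed such data in $R^d$. Projecting a flat into $R^{k+1}$ increases none of its distances to the points, so the least cost is unchanged. If this cost is positive, some optimal hyperplane is spanned by data points [11]. The square of the cost is then a rational number of $O(B+\log n)$ bits, which continued fractions recover from a solution with $\log(1/\varepsilon)=O(B+\log n)$. We know of no exponent below $k+1$ for that problem, even in the plane. For equal weights the planar problem does have subquadratic algorithms, and we leave open whether this extends to lines in $R^3$.

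We close by comparing Theorem 1 with earlier methods for $0<k<d-1$. In location theory, lines in three-space were studied by Brimberg, Juel and Schöbel [4], who treat special cases and heuristics. Blanquero, Carrizosa, Schöbel and Scholz [3] give a geometric branch-and-bound method. We know of no polynomial bound in $\log(1/\varepsilon)$ for these approaches.

A second line of work uses sampling and coresets [5], [8], [18]. It is efficient in $n$ and $d$, but the general bounds are exponential in a power of $k/\varepsilon$. A third treats shape fitting and sums of algebraic functions in fixed dimension, in time polynomial in $n$ and $1/\varepsilon$ [10], [19]. In both, the time is at least exponential in the number of correct digits.

Finally, one could replace every square root by a rational approximation of Newman's type [16] and apply (B) to the whole sum. That would avoid powers of $1/\varepsilon$. The common denominator, however, has degree at least proportional to $n$, so the exponent of $n$ would grow with $(k+1)(d-k)$. Lemmas 1 and 2 keep the degree logarithmic and bring that exponent down to $k+1$ in every fixed dimension.
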